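\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\text{MSE}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{One Round as One Step: A Short Convergence Proof for Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
In this paper, we revisit the convergence theorem of Zou, Wang, Chen, Zhou, and Zhou for over-the-air federated learning (FL) with heterogeneous data and several local iterations per round. The theorem bounds the time-average squared gradient norm by an initial gap, a sampling term, and the time-average mean squared error of the wireless aggregation. Its original proof combines four lemmas and tracks the gradients along all local trajectories. We give a shorter proof that regards a whole round as one biased gradient step. A one-line induction bounds the bias, and one completed square then produces exactly the original step-size condition. Telescoping along the error-free aggregates keeps the channel error apart from the local training. The theorem is recovered in full, with a slightly smaller constant and with heterogeneity constrained only at the broadcast models. The argument also avoids an invalid variance identity in the original proof. Finally, we derive the companion optimal transmit power in a few lines.
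\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air computation, convergence analysis, biased gradient descent.
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) \cite{mcmahan} lets many edge devices train one model while their data stay in place. Each device runs a few iterations of stochastic gradient descent (SGD), and an edge server averages the updates. In a wireless network, this average can be formed by the channel itself through over-the-air computation (AirComp) \cite{nazer,yang}. Fading and receiver noise then distort every aggregate, and one needs to know how these distortions affect the training.

The authors in \cite{zou} answered this question for smooth non-convex losses and non-independent and identically distributed (non-i.i.d.) data. Their main result, \cite[Theorem 1]{zou}, is a convergence bound in which the transceiver appears only through the time-average mean squared error (MSE). Both transceiver designs of that paper are built to minimize this quantity.

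\subsection{Motivation and Contributions}
Three of the four lemmas in \cite{zou} concern local training. They estimate the drift of the local models, the correlation of the update with the global gradient, and the second moment of the update. Each contains a sum of squared gradient norms along the local trajectories, and these sums are finally cancelled against one another. We show that a single quantity suffices, namely the difference between the average gradient of a round and its initial gradient. Our contributions are the following.

\begin{itemize}
\item We replace the three lemmas on local training by one bound on this difference, proved by a one-line induction. The idea is that the local models of a round have, on average, travelled for at most half of the round.
\item We charge each aggregation error to the following round. The cross term between the update and its own aggregation error then never arises.
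\item We obtain \cite[Theorem 1]{zou} on its entire step-size range, with the factor $1+2\lambda L$ lowered to $1+\lambda L$ and all other constants unchanged. The heterogeneity bound is used only at the broadcast models.
\end{itemize}

\subsection{Related Works}
\subsubsection{Analysis of local SGD}
The cancellation argument of \cite{zou} is of the kind developed in \cite{hm,fedcom}. A second standard route \cite{scaffold,fednova,yfl} proves a descent inequality containing the squared drifts, bounds these drifts separately by the gradient at the broadcast model, and substitutes. The authors in \cite{abc} recently took this route under a more general noise model. The constants and step-size ranges stated in these works do not give the theorem of \cite{zou}. We use the same separation of martingale noise from the exact gradients as \cite{scaffold}.

\subsubsection{Biased gradient methods}
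Viewing a round as one biased gradient step is a known idea, see \cite{unreasonable}, and biased SGD is analyzed in \cite{biased}. The closest predecessors of our Lemma \ref{lem} are the multi-step perturbation bounds. The authors in \cite{su,xiang1} used a pathwise bound for the case where one mini-batch serves the whole round. For fresh mini-batches, the authors in \cite[Lemma 15]{xiang2} bounded the same difference as we do by unrolling a drift recursion. Their gradient and noise coefficients are $20$ and $5$. Our induction skips that recursion and gives $1/4$ and $1/2$ to leading order in the step size, which is what our proof needs. Telescoping along a virtual sequence comes from perturbed iterate analysis \cite{mania}, and virtual sequences were applied to noisy channels in \cite{wei}.

\subsubsection{AirComp-assisted FL}
The authors in \cite{ma} extended the framework of \cite{zou} to imperfect channel knowledge, with a different heterogeneity condition, a different step-size condition, and larger constants. The regularized channel inversion form of the optimal AirComp transmit power appears in \cite{cao}.

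\subsection{Organization and Notations}
Section II recalls the model, and Section III states the convergence theorem. Section IV treats the transmit power, and Section V concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm and $\bm{1}$ for the all-ones vector. A sum over $q<\zeta$ starts at $q=0$.

\section{System Model}
The model and its notation are those of \cite{zou}.

\subsection{Federated Learning Model}
Each of $K$ edge devices has a loss function $F_k:\mathbb{R}^N\to\mathbb{R}$. Starting from a given model $\bm{w}(0)$, the edge server seeks to minimize $F=\frac1K\sum_{k=1}^K F_k$.

\subsection{Over-the-Air Federated Learning}
In round $t$, device $k$ starts at the broadcast model $\bm{w}_k(t,0)=\bm{w}(t)$ and takes $\phi>1$ steps
\begin{align}\label{local}
\bm{w}_k(t,\zeta+1)=\bm{w}_k(t,\zeta)-\lambda\tilde{\bm{g}}_k(t,\zeta),\quad \zeta=0,\ldots,\phi-1,
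\end{align}
where $\lambda>0$ and $\tilde{\bm{g}}_k(t,\zeta)$ is a mini-batch gradient of $F_k$ at $\bm{w}_k(t,\zeta)$. Its update is $\bm{\theta}_k(t)=\sum_{\zeta<\phi}\tilde{\bm{g}}_k(t,\zeta)$, and the server wants the average $\bm{\theta}(t)=\frac1K\sum_k\bm{\theta}_k(t)$.

Let $\bar\theta_k(t)$ and $\pi_k^2(t)$ be the mean and variance of the $N$ entries of $\bm{\theta}_k(t)$, and let $\bar\theta(t)$ and $\pi^2(t)$ be their averages over $k$. Device $k$ sends $\bm{s}_k(t)=(\bm{\theta}_k(t)-\bar\theta(t)\bm{1})/\pi(t)$. The model of \cite{zou} takes these symbols to satisfy $\E[\bm{s}_k(t)\bm{s}_k(t)^{\text{T}}]=\bm{I}_N$. We use only the consequence
\begin{align}\label{unit}
\sum_{k=1}^K\E\|\bm{s}_k(t)\|^2\le KN.
\end{align}

With transmit powers $p_k(t)$, channel coefficients $h_k(t)$ whose phases are compensated, and receive normalizing factor $\eta(t)>0$, the server obtains
\begin{align}
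\hat{\bm{s}}(t)=\frac{1}{\sqrt{\eta(t)}}\bigg(\sum_{k=1}^K\sqrt{p_k(t)}|h_k(t)|\bm{s}_k(t)+\sigma\bm{u}(t)\bigg),\quad \bm{u}(t)\sim\mathcal{N}(\bm{0},\bm{I}_N).
\end{align}
It estimates $\bm{\theta}(t)$ by $\frac{\pi(t)}{K}\hat{\bm{s}}(t)+\bar\theta(t)\bm{1}$. The global update is therefore
\begin{align}\label{global}
\bm{w}(t+1)=\bm{w}(t)-\lambda\big(\bm{\theta}(t)+\bm{e}(t)\big),
\end{align}
with aggregation error
\begin{align}\label{error}
\bm{e}(t)=\frac{\pi(t)}{K}\bigg(\sum_{k=1}^K c_k(t)\bm{s}_k(t)+\frac{\sigma}{\sqrt{\eta(t)}}\bm{u}(t)\bigg),\quad
c_k(t)=\frac{\sqrt{p_k(t)}|h_k(t)|}{\sqrt{\eta(t)}}-1.
\end{align}
As in \cite{zou}, the channels and transceiver parameters are given, and expectations are over the mini-batches and the receiver noise.

\section{Convergence Analysis}
\subsection{Preliminary}
\subsubsection{Non-i.i.d. data}
Heterogeneity is measured by comparing the local gradients with their average.

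\begin{definition}\label{def}
A number $\chi\ge1$ bounds the heterogeneity level if, in every round $t$,
\begin{align}\label{het}
\frac1K\sum_{k=1}^K\|\nabla F_k(\bm{w}(t))\|^2\le\chi\|\nabla F(\bm{w}(t))\|^2.
\end{align}
\end{definition}

\begin{remark}
In \cite{zou}, the inequality $\frac1K\sum_k\|\nabla F_k(\bm{w}_k)\|^2\le\chi\|\frac1K\sum_k\nabla F_k(\bm{w}_k)\|^2$ is required at $\bm{w}_k=\bm{w}_k(t,\zeta)$ for all $0\le\zeta<\phi$. Condition \eqref{het} is just the case $\zeta=0$.
\end{remark}

\subsubsection{Basic assumptions}
The four assumptions below are those of \cite{zou}.

\begin{assumption}[\textbf{Bounded loss function}]\label{a1}
$F(\bm{w})\ge F(\bm{w}^*)>-\infty$ for all $\bm{w}$.
\end{assumption}

\begin{assumption}[\textbf{Smoothness}]\label{a2}
Every $\nabla F_k$ is $L$-Lipschitz. Hence so is $\nabla F$, and
\begin{align}\label{taylor}
\big|F(\bm{w}+\bm{x})-F(\bm{w})-\langle\nabla F(\bm{w}),\bm{x}\rangle\big|\le\frac L2\|\bm{x}\|^2,\quad\forall\,\bm{w},\bm{x}.
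\end{align}
\end{assumption}

\begin{assumption}[\textbf{Bounded stochastic gradient variance}]\label{a3}
Given the past, the $K$ sampling errors $\tilde{\bm{g}}_k(t,\zeta)-\nabla F_k(\bm{w}_k(t,\zeta))$ of a local step are independent, have mean zero, and have second moment at most $\xi^2$.
\end{assumption}

\begin{assumption}[\textbf{Bounded variance}]\label{a4}
$\pi_k^2(t)\le\Gamma$ for all $k$ and $t$.
\end{assumption}

\begin{remark}
Condition \eqref{unit} is a modelling hypothesis in \cite{zou} as well as here. It does not follow from the definition of $\bm{s}_k(t)$, although it becomes an identity, with \eqref{error} unchanged, if each device subtracts its own mean $\bar\theta_k(t)$. It cannot simply be dropped. Take $K=N=2$, $F_1=\frac12\|\bm{w}\|^2$, $F_2=0$, $\xi=\sigma=0$, $c_1=-1$, and $c_2=1$. Then $\bm{e}(t)=-\bm{\theta}(t)$ and the model never moves, while adding a multiple of $\bm{1}$ to $\bm{w}(0)$ makes the gradient arbitrarily large without changing $\Gamma$.
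\end{remark}

\subsection{Convergence Bound}
\begin{theorem}\label{thm1}
In the model of Section II, let \eqref{het} and Assumptions \ref{a1}--\ref{a4} hold, and let $\phi^2L^2\lambda^2\chi+2\phi\lambda L\le1$. Then, for every $T\ge1$,
\begin{align}\label{main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bm{w}(t))\|^2
&\le\frac{2(F(\bm{w}(0))-F(\bm{w}^*))}{\lambda(\phi-1)T}
+\frac{2}{\phi-1}\bigg(\frac{\phi^2\lambda^2L^2}{2}+\frac{\phi\lambda L}{K}\bigg)\xi^2\notag\\
&\quad+\frac{1+\lambda L}{\phi-1}\,\frac{N\Gamma(K+1)}{K^2}\,\frac1T\sum_{t=0}^{T-1}\MSE(t),
\end{align}
where $\MSE(t)=\sum_{k=1}^K c_k(t)^2+\sigma^2/\eta(t)$.
\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

\begin{remark}
Enlarging $1+\lambda L$ to $1+2\lambda L$ gives \cite[Theorem 1]{zou}, where the expectation on the left is implicit. If a constant $\kappa^2$ is added to the right side of \eqref{het}, the same proof adds $\phi^3\lambda^2L^2\kappa^2/(2(\phi-1))$ to the bound.
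\end{remark}

\begin{remark}
The proofs of Lemmas 1 and 3 in \cite{zou} add the variances of successive stochastic gradients, although each gradient depends on the earlier ones. Lemma 3 there is in fact false as stated. Take $K=N=1$, $\phi=2$, $\lambda=1/5$, $w(0)=0$, a loss equal to $-w^2/2$ on $[-1,1]$, and independent random signs $\varepsilon_0,\varepsilon_1$ as sampling errors. Then $\theta=(1+\lambda)\varepsilon_0+\varepsilon_1$ has second moment $2.44$, against the asserted bound $2+2\lambda^2=2.08$. This affects the original proof but not the theorem. Our proof uses orthogonality only between sampling errors.
\end{remark}

\section{Transmit Power Optimization}
Fix the factors $\eta(t)$ and let all $h_k(t)\neq0$. Minimizing \eqref{main} under a peak budget $P_k^{\max}>0$ and an average budget $\bar P_k>0$ leads, for device $k$, to
\begin{align}\label{power}
\min_{p_k}\ J(p_k)=\sum_{t=0}^{T-1}c_k(t)^2\quad\text{s.t.}\quad 0\le p_k(t)\le P_k^{\max},\ \forall\,t,\quad\sum_{t=0}^{T-1}p_k(t)\le T\bar P_k.
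\end{align}
This problem is solved in \cite[Theorem 2]{zou} by a case analysis of the Karush--Kuhn--Tucker conditions with $T+1$ multipliers. The classical sufficiency argument of \cite{everett} needs only one.

\begin{theorem}\label{thm2}
For $\mu\ge0$, let
\begin{align}
p^{\mu}(t)=\min\bigg\{\bigg(\frac{\sqrt{\eta(t)}|h_k(t)|}{|h_k(t)|^2+\mu\eta(t)}\bigg)^2,P_k^{\max}\bigg\}.
\end{align}
The unique solution of \eqref{power} is $p^{\mu^*}$. Here $\mu^*=0$ if $\sum_t p^0(t)\le T\bar P_k$. Otherwise $\mu^*$ is a root of $\sum_t p^{\mu}(t)=T\bar P_k$, which exists and can be found by bisection.
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

\section{Conclusion}
We reproved the convergence theorem of \cite{zou} by treating each communication round as one biased gradient step. One induction and one completed square account for all of the local training, and the channel enters through a separate additive term. The shorter argument keeps the full step-size range, weakens the heterogeneity condition, and slightly improves the bound.

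\appendix
\subsection{Proof of Theorem \ref{thm1}}
Put $a=\phi\lambda L$. The step-size condition reads $a^2\chi+2a\le1$, so $a\le1/2$. Fix a round $t$ and drop it from the notation where possible. Write $\bm{w}=\bm{w}(t)$ and $\bm{g}=\nabla F(\bm{w})$, and let $\E_t$ be the expectation given all earlier rounds. Define the accumulated sampling error and the accumulated gradient change by
\begin{align*}
\bm{m}_k(\zeta)=\sum_{q<\zeta}\big(\tilde{\bm{g}}_k(q)-\nabla F_k(\bm{w}_k(q))\big),\qquad
\bm{z}_k(\zeta)=\sum_{q<\zeta}\big(\nabla F_k(\bm{w}_k(q))-\nabla F_k(\bm{w})\big).
\end{align*}
Then \eqref{local} becomes
\begin{align}\label{split}
\bm{w}-\bm{w}_k(\zeta)=\lambda\big(\zeta\nabla F_k(\bm{w})+\bm{m}_k(\zeta)+\bm{z}_k(\zeta)\big).
\end{align}
Averaging over $k$ at $\zeta=\phi$ exhibits the round as one gradient step with bias $\bm{\delta}$ and noise $\bm{m}$:
\begin{align}\label{onestep}
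\bm{\theta}=\phi(\bm{g}+\bm{\delta})+\bm{m},\qquad
\bm{\delta}=\frac{1}{\phi K}\sum_{k=1}^K\bm{z}_k(\phi),\qquad
\bm{m}=\frac1K\sum_{k=1}^K\bm{m}_k(\phi).
\end{align}
By Assumption \ref{a3}, the sampling errors have mean zero and are pairwise orthogonal under $\E_t$, so
\begin{align}\label{noise}
\E_t\bm{m}_k(\zeta)=\E_t\bm{m}=\bm{0},\qquad
\E_t\|\bm{m}_k(\zeta)\|^2\le\zeta\xi^2,\qquad
\E_t\|\bm{m}\|^2\le\frac{\phi\xi^2}{K}.
\end{align}
The bias is controlled by the following lemma, whose proof is in Appendix C.

\begin{lemma}\label{lem}
Under the hypotheses of Theorem \ref{thm1},
\begin{align}
(1-a)\,\E_t\|\bm{\delta}\|^2\le\frac{a^2\chi}{4}\|\bm{g}\|^2+\frac{a^2}{2\phi}\xi^2.
\end{align}
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
The Cauchy--Schwarz inequality applied to \eqref{error}, with Assumption \ref{a4} and \eqref{unit}, gives the same channel estimate as in \cite{zou}:
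\begin{align}\label{channel}
\E\|\bm{e}(t)\|^2\le\frac{\Gamma}{K^2}\MSE(t)\,\E\bigg[\sum_{k=1}^K\|\bm{s}_k(t)\|^2+\|\bm{u}(t)\|^2\bigg]\le\frac{N\Gamma(K+1)}{K^2}\MSE(t).
\end{align}
Together with Assumptions \ref{a2} and \ref{a3}, this makes all iterates square-integrable, so the expectations below are finite.

Let $\bm{v}(t)=\bm{w}(t)+\lambda\bm{e}(t-1)$ be the error-free aggregate, with $\bm{e}(-1)=\bm{0}$. By \eqref{global}, $\bm{v}(t+1)=\bm{w}-\lambda\bm{\theta}$. We expand $F$ around $\bm{w}$ at both points by \eqref{taylor} and use $-\langle\bm{g},\bm{e}(t-1)\rangle\le\frac12\|\bm{g}\|^2+\frac12\|\bm{e}(t-1)\|^2$ to get
\begin{align}\label{descent}
\frac{F(\bm{v}(t+1))-F(\bm{v}(t))}{\lambda}\le-\langle\bm{g},\bm{\theta}\rangle+\frac{\lambda L}{2}\|\bm{\theta}\|^2+\frac12\|\bm{g}\|^2+\frac{1+\lambda L}{2}\|\bm{e}(t-1)\|^2.
\end{align}
The first two terms on the right satisfy
\begin{align}\label{square}
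&\E_t\Big[-\langle\bm{g},\bm{\theta}\rangle+\frac{\lambda L}{2}\|\bm{\theta}\|^2\Big]
\overset{(i)}{\le}\phi\,\E_t\Big[-\langle\bm{g},\bm{g}+\bm{\delta}\rangle+a\|\bm{g}+\bm{\delta}\|^2\Big]+\frac{a\xi^2}{K}\notag\\
&\qquad\overset{(ii)}{=}\phi\,\E_t\Big[\frac{2a-3}{4}\|\bm{g}\|^2+(1-a)\|\bm{\delta}\|^2-(1-2a)\Big\|\bm{\delta}+\frac{\bm{g}}{2}\Big\|^2\Big]+\frac{a\xi^2}{K}\notag\\
&\qquad\overset{(iii)}{\le}\phi\,\frac{a^2\chi+2a-3}{4}\|\bm{g}\|^2+\Big(\frac{a^2}{2}+\frac aK\Big)\xi^2.
\end{align}
Here $(i)$ uses \eqref{onestep}, \eqref{noise}, and $\frac12\|\bm{\theta}\|^2\le\phi^2\|\bm{g}+\bm{\delta}\|^2+\|\bm{m}\|^2$, step $(ii)$ completes the square, and $(iii)$ uses $a\le1/2$ and Lemma \ref{lem}. The step-size condition says precisely that the last coefficient of $\|\bm{g}\|^2$ is at most $-\phi/2$.

Now take expectations in \eqref{descent} and sum over $t<T$. Since $\bm{v}(0)=\bm{w}(0)$ and $F(\bm{v}(T))\ge F(\bm{w}^*)$,
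\begin{align*}
\frac{\phi-1}{2}\sum_{t=0}^{T-1}\E\|\nabla F(\bm{w}(t))\|^2
&\le\frac{F(\bm{w}(0))-F(\bm{w}^*)}{\lambda}+T\Big(\frac{a^2}{2}+\frac aK\Big)\xi^2\\
&\quad+\frac{1+\lambda L}{2}\sum_{t=0}^{T-2}\E\|\bm{e}(t)\|^2.
\end{align*}
Inserting \eqref{channel} and dividing by $(\phi-1)T/2$ proves \eqref{main}. \qed

\subsection{Proof of Theorem \ref{thm2}}
Let $b_t=|h_k(t)|/\sqrt{\eta(t)}$. In the amplitude $x=\sqrt{p(t)}$, the $t$-th term of $J(p)+\mu\sum_tp(t)$ is the parabola $(b_tx-1)^2+\mu x^2$, with vertex at $b_t/(b_t^2+\mu)$. Clipping the vertex shows that $p^\mu$ is the unique minimizer of $J(p)+\mu\sum_tp(t)$ on $[0,P_k^{\max}]^T$. The sum $\sum_tp^\mu(t)$ is continuous and non-increasing in $\mu$ and tends to zero. Hence $\mu^*$ exists, bisection finds it, and $p^{\mu^*}$ is feasible. Every other feasible $p$ satisfies
\begin{align*}
J(p)\ge J(p)+\mu^*\Big(\sum_tp(t)-T\bar P_k\Big)>J(p^{\mu^*})+\mu^*\Big(\sum_tp^{\mu^*}(t)-T\bar P_k\Big)=J(p^{\mu^*}),
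\end{align*}
which proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem}}
For a family of random vectors indexed by $k$, let $\rms{\bm{x}_k}=(\frac1K\sum_k\E_t\|\bm{x}_k\|^2)^{1/2}$. This is an $L^2$ norm, so it obeys the triangle inequality. By \eqref{het} and \eqref{noise},
\begin{align}\label{r}
\rms{q\nabla F_k(\bm{w})+\bm{m}_k(q)}\le r(q)\triangleq\sqrt{q\,(q\chi\|\bm{g}\|^2+\xi^2)}.
\end{align}
On $[0,\infty)$ the function $r$ is non-decreasing, and it is concave as the geometric mean of two non-negative affine functions.

Let $\beta=\lambda L\,r(\phi/2)/(1-a/2)$. We claim that $\rms{\bm{z}_k(\zeta)}\le\zeta\beta$ for $0\le\zeta\le\phi$. This is trivial for $\zeta=0$. If it holds for all $q<\zeta$, then
\begin{align*}
\rms{\bm{z}_k(\zeta)}\overset{(i)}{\le}L\sum_{q<\zeta}\rms{\bm{w}-\bm{w}_k(q)}
\overset{(ii)}{\le}\lambda L\sum_{q<\zeta}\big(r(q)+q\beta\big)
\overset{(iii)}{\le}\zeta\lambda L\Big(r\Big(\frac\phi2\Big)+\frac\phi2\beta\Big)=\zeta\beta.
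\end{align*}
Here $(i)$ is Assumption \ref{a2}, and $(ii)$ uses \eqref{split}, \eqref{r}, and the induction hypothesis. Step $(iii)$ is Jensen's inequality, the mean of $0,\ldots,\zeta-1$ being at most $\phi/2$.

At $\zeta=\phi$, convexity of $\|\cdot\|^2$ gives $\E_t\|\bm{\delta}\|^2\le\rms{\bm{z}_k(\phi)}^2/\phi^2\le\beta^2$. Therefore
\begin{align*}
(1-a)\,\E_t\|\bm{\delta}\|^2\le\Big(1-\frac a2\Big)^2\beta^2=\lambda^2L^2\,r\Big(\frac\phi2\Big)^2=\frac{a^2\chi}{4}\|\bm{g}\|^2+\frac{a^2}{2\phi}\xi^2,
\end{align*}
as required. \qed

\end{document}
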